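# Oracle properties of Stein's isotonized covariance estimator in high dimensions without normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein's covariance estimator combines a formula derived from the Wishart distribution with an isotonizing algorithm. Rajaratnam and Vincenzi found that the algorithm accounts for the largest reductions in its unbiased estimator of risk under normality. We study the loss itself, for general populations, when the ratio of the dimension $p$ to the sample size $n$ tends to a limit in $(0,1)$. The benchmark is the oracle that keeps the sample eigenvectors and chooses the best eigenvalues. We prove that the excess entropy loss is $o(p)$ in probability, for all sequences of covariance matrices with bounded condition number, if and only if two conditions hold: quadratic forms of a standardized observation obey a law of large numbers, and the smallest standardized sample eigenvalues contribute negligibly to the log-determinant. For i.i.d. standardized coordinates with a fixed law, a finite variance suffices. Under moment bounds of all orders on quadratic forms, the excess over the best order-preserving eigenvalues is at most $n^\varepsilon$ per dyadic interval occupied by the population spectrum, with probability tending to one. Both results rest on a deterministic stability property of the isotonizing algorithm.

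**Keywords:** Covariance estimation, Isotonic regression, Marchenko–Pastur law, Oracle inequality, Steinian estimation

## 1. Introduction

When $p$ is comparable to $n$, the sample eigenvalues are far more dispersed than those of the population. Stein [22, 23] corrected them by approximately minimizing an unbiased estimator of risk (UBEOR). The resulting values can be negative or out of order, so he pooled adjacent ones. This isotonized estimator performs very well in simulations [13, 16]. A related order-constrained estimator is due to Haff [7].

Rajaratnam and Vincenzi [18] examined the UBEOR for normal samples. Their results on its reduction in arbitrary dimension concern two extreme configurations. Relative to the sample covariance matrix, and for fixed $p$, the reduction is of order $n^{-2}$ at infinitely separated sample eigenvalues and of order $n^{-1}$ at equal ones. This points to isotonization as the main source of the gain, but it does not bound the loss or compare it with the best attainable loss.

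Random matrix theory supplies such a benchmark. Building on Ref. [9], Ledoit and Wolf [10] derived the asymptotically optimal shrinkage function under the entropy loss. They observed that Stein's formula has the same form, with a singular empirical Stieltjes transform in place of the limiting one. Their estimators avoid isotonization by estimating the limiting spectrum [10] or by smoothing Stein's formula [11]. Lin and Pan [14] obtained rates for nonlinear shrinkage with independent coordinates and regular spectra. These results concern replacements for Stein's estimator.

This paper treats the original estimator, with no smoothing and no normality assumption, when $p/n\to\gamma\in(0,1)$. It has two components. The first is deterministic. Whenever the sample spectrum is close to a Marchenko–Pastur law, the isotonized estimates are close on average to the optimal shrinkage function (Proposition 1). No information on eigenvalue spacings is needed.

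The second component is probabilistic. Proposition 2 characterizes the populations for which Stein's estimator attains the oracle loss to first order at all well-conditioned covariance matrices. Its main condition is the concentration property under which the Marchenko–Pastur theorem holds [3, 24]. Yaskov [24] showed that this property is necessary for that theorem to hold for all projections of the data. Our necessity argument is different, since optimality of an estimator does not prescribe the spectrum. Under stronger moment bounds, Proposition 3 gives a rate against the order-preserving oracle with no regularity condition on the population spectrum.

Section 2 fixes the notation. Sections 3 and 4 contain the deterministic analysis, and Section 5 the results on the loss. Section 6 gives examples and Section 7 concludes. The proofs are in the Supplemental Material.

## 2. Preliminaries

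Let $X_k=\Sigma^{1/2}Z_k$, $k=1,\dots,n$, where $\Sigma$ is positive definite and the $Z_k$ are independent copies of a centered vector $Z\in\mathbb R^p$ with identity covariance. Both $\Sigma$ and the law of $Z$ depend on $n$. Throughout, $c:=p/n<1$, and in asymptotic statements $c\to\gamma\in(0,1)$. Put
$$S=\sum_kX_kX_k^t=H\,\mathrm{diag}(l_1,\dots,l_p)H^t,\qquad W=\frac1n\sum_kZ_kZ_k^t,\qquad K=\Sigma^{-1},$$
with $H$ orthogonal and $l_1\geqslant\dots\geqslant l_p$. Write $\lambda_j=l_j/n$ and $q_j=(H^tKH)_{jj}$. The numbers $\lambda_jq_j$ are the diagonal entries of a symmetric matrix with the same spectrum as $W$.

Stein's raw eigenvalue estimates are $l_j/\alpha_j$, where
$$\alpha_j=n+\sum_{i:\,l_i\neq l_j}\frac{l_j+l_i}{l_j-l_i}.$$
For distinct eigenvalues this is the usual formula. The omitted terms, which would cancel upon pooling, allow for ties in discrete data.

The isotonizing algorithm [13] starts from singletons and gives each group of adjacent indices the estimate $\sum l_j/\sum\alpha_j$. It first merges any group with $\sum\alpha_j\leqslant0$ into the preceding group. It then merges adjacent groups whose estimates are out of order. Denote the output by $\widehat\varphi_1\geqslant\dots\geqslant\widehat\varphi_p$ and set $\widehat\Sigma=H\,\mathrm{diag}(\widehat\varphi_j)H^t$.

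The entropy loss of $H\,\mathrm{diag}(\varphi_j)H^t$ is
$$L_1(\varphi)=\sum_j(\varphi_jq_j-\ln\varphi_j)+\ln\det\Sigma-p .$$
It is minimized by the oracle values $\varphi_j=1/q_j$. With $\ell(x)=x-1-\ln x$, define the regrets
$$\mathcal R=L_1(\widehat\varphi)-\min_\varphi L_1(\varphi)=\sum_j\ell(\widehat\varphi_jq_j),\qquad \mathcal R^{\rm ord}=L_1(\widehat\varphi)-\min_{\varphi_1\geqslant\dots\geqslant\varphi_p>0}L_1(\varphi).$$
Both minima are taken for each sample, with full knowledge of $\Sigma$. If $S$ is singular, both regrets are set to $+\infty$.

## 3. The isotonizing algorithm: basic properties

In this section and the next, $l_1\geqslant\dots\geqslant l_p>0$ are arbitrary numbers. Let $\widehat\theta_1\leqslant\dots\leqslant\widehat\theta_p$ be the isotonic regression of the $\alpha_j/l_j$ with weights $l_j$. By the greatest convex minorant characterization [19], the residuals $r_j=\alpha_j/n-\lambda_j\widehat\theta_j$ satisfy
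$$\sum_{j\leqslant k}r_j\geqslant0,\quad\text{with equality if }k=p\text{ or }\widehat\theta_k<\widehat\theta_{k+1}.\tag{1}$$
The usual pooling argument extends to Stein's treatment of negative values.

**Lemma 1.** *For all $j$, $\widehat\theta_j>0$ and $\widehat\varphi_j=1/\widehat\theta_j$. Equal sample eigenvalues receive equal estimates.*

Let $\mu=n^{-1}\sum_j\delta_{\lambda_j}$, a measure of mass $c$. Write $f[x,y]=(f(x)-f(y))/(x-y)$ and $f[x,x]=f'(x)$, and define
$$J_{\mu,s}(f)=\int(1-sx)f(x)\,d\mu(x)+\frac12\iint(x+y)f[x,y]\,d\mu(x)\,d\mu(y).\tag{2}$$
Symmetrization gives
$$J_{\mu,s}(f)=\frac1n\sum_j\Big(\frac{\alpha_j}n-s\lambda_j\Big)f(\lambda_j)+\sum_xxf'(x)\mu(\{x\})^2.\tag{3}$$
For $\eta>0$, let $\chi_a$ be the ramp that rises linearly from $0$ at $a$ to $1$ at $a(1+\eta)$ and is constant on either side. At both corners we set $\chi_a'=1/(a\eta)$.

**Lemma 2.** *For each $s>0$ there is an $a>0$, different from every $\lambda_j$, such that:*

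1. *$\widehat\theta_j<s$ if and only if $\lambda_j>a$;*
2. *$(1-\sqrt c)^2\leqslant sa\leqslant(1+\sqrt c)^2$;*
3. *$J_{\mu,s}(\chi_a)\leqslant J_{\mu,s}(\chi_b)+c\eta$ for all $b,\eta>0$.*

*Consequently, for every $j$,*
$$(1-\sqrt c)^2\leqslant\lambda_j/\widehat\varphi_j\leqslant(1+\sqrt c)^2.\tag{4}$$

Part 3 is the key point. The place where the algorithm cuts the spectrum nearly minimizes a criterion with no singularities, and the error does not depend on the gaps between eigenvalues.

## 4. A study of Stein's estimator as a function of the sample spectrum

Let $\varrho$ be a measure of mass $\bar c\in(0,1)$ with compact support in $(0,\infty)$. The main example is $\varrho_n$, which gives mass $1/n$ to each eigenvalue of $K$. We use the following standard facts [2, 20]. The associated Marchenko–Pastur measure $\bar\mu$ has mass $\bar c$ and compact support in $(0,\infty)$. The functions
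$$m(z)=\int\frac{d\bar\mu(x)}{x-z},\qquad w(z)=1-\bar c-zm(z)$$
extend continuously from the upper half-plane to $(0,\infty)$. For $\operatorname{Im}z>0$ they satisfy $\operatorname{Im}w<0$ and
$$\frac1w=1+g,\qquad g:=\int\frac{d\varrho(t)}{w-zt}.\tag{5}$$
The optimal shrinkage function of Refs. [9, 10] is $1/\theta$, where
$$\theta(x)=\frac{1-\bar c}x-2\operatorname{Re}m(x),\qquad x>0 .$$

**Lemma 3.**

1. *The density of $\bar\mu$ is at most $1/x$, $|1-w|\leqslant\sqrt{\bar c}$, and $(1-\sqrt{\bar c})^2\leqslant x\theta(x)\leqslant(1+\sqrt{\bar c})^2$.*
2. *The function $\theta$ is nonincreasing on $(0,\infty)$.*
3. *The measure $d\bar\nu=x\theta\,d\bar\mu$ has mass $\bar c$ and Stieltjes transform $wm$. For Lipschitz $f$, $J_{\bar\mu,s}(f)=\int x(\theta-s)f\,d\bar\mu$.*

By part 2, the optimal function respects the order constraint for every population spectrum. An analogous monotonicity for additive semicircular noise appears in Ref. [8].

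**Proposition 1.** *Let $c,\bar c\leqslant\gamma_0<1$ and $0<\delta\leqslant1/2$. Suppose that $|\mu(I)-\bar\mu(I)|\leqslant\delta$ for all intervals $I$. Then, for every $x_0>0$,*
$$\sum_{j:\,x_0\leqslant\lambda_j<2x_0}\ell\big(\widehat\varphi_j\theta(\lambda_j)\big)\leqslant Cn\delta\ln(1/\delta),$$
*where $C$ depends only on $\gamma_0$.*

No such bound holds for the raw estimator, which a single sufficiently close pair of eigenvalues makes negative.

## 5. A study of the regret of Stein's isotonized estimator

### 5.1. Necessary and sufficient conditions

Consider the following conditions, where $B$ ranges over real symmetric matrices and $\ln_+=\max(\ln,0)$.

- **(C1)** $\sup_{\|B\|\leqslant1}p^{-1}\mathbb E|Z^tBZ-\operatorname{tr}B|\to0$.
- **(C2)** For some $\varepsilon_0>0$, $p^{-1}\sum_j\ln_+(\varepsilon_0/\lambda_j(W))\to0$ in probability, where the $\lambda_j(W)$ are the eigenvalues of $W$.

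**Proposition 2.** *Let $p/n\to\gamma\in(0,1)$. The following are equivalent:*

1. *(C1) and (C2) hold;*
2. *$\mathcal R/p\to0$ in probability for every sequence $\Sigma$ with bounded condition number;*
3. *$\mathcal R/p\to0$ in probability for every sequence $\Sigma$ with spectrum in $[1,3]$.*

**Remark 1.** Condition (C2) does not follow from (C1). Take independent coordinates, all normal except one that vanishes with probability $1-n^{-2}$. Then (C1) holds, but $S$ is singular with probability tending to one.

### 5.2. Rate of convergence

For a rate we strengthen (C1).

- **(C3)** For each $r\geqslant2$ there is a $C_r$, independent of $n$, such that $\|Z^tBZ-\operatorname{tr}B\|_{L^r}\leqslant C_r\|B\|_F$ for all $B$.

Let $N(\Sigma)$ be the number of intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain an eigenvalue of $\Sigma$. Thus $N(\Sigma)\leqslant2+\log_2\operatorname{cond}(\Sigma)$.

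**Proposition 3.** *Let $p/n\to\gamma\in(0,1)$ and assume (C3). For every $\varepsilon>0$,*
$$\sup_{\Sigma>0}\ \mathbb P\big(\mathcal R^{\rm ord}>n^\varepsilon N(\Sigma)\big)\to0 .$$

In the setting of Lin and Pan, the order restriction on the oracle can be removed.

**Corollary 1.** *Let $p/n\to\gamma\in(0,1)$ and let $\Sigma$ have bounded condition number. Suppose that Assumptions 1–6 of Ref. [14] hold. These include independent coordinates with bounded moments of all orders, and regular edges and bulk for $\bar\mu$. Then $\mathbb P(\mathcal R>n^\varepsilon)\to0$ for every $\varepsilon>0$.*

## 6. Application to specific populations

### 6.1. The law of the observations

Suppose that the coordinates of $Z$ are i.i.d. with a fixed law of variance one. Then (C1) follows from Lindeberg's condition [24]; for nonnegative forms, convergence in probability to the mean implies convergence in $L^1$. Condition (C2) follows from the convergence of the smallest eigenvalue [5, Corollary 1.6]. Proposition 2 therefore needs no moment beyond the second.

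Condition (C3) holds for independent coordinates with uniformly bounded moments of all orders [2, Lemma B.26]. It also holds for all isotropic log-concave vectors, by Letwin's bound $\operatorname{Var}(Z^tBZ)\leqslant C\|B\|_F^2$ [12] and the equivalence of moments of polynomials [4].

A standardized multivariate $t$ vector with a fixed number of degrees of freedom violates (C1). So does $\sqrt2\,(\beta Y,(1-\beta)Y)$, with $Y$ standard normal and $\beta$ an independent Bernoulli$(1/2)$ variable, although it obeys the Marchenko–Pastur law at $\Sigma=I$ (see [24]). In both cases Stein's estimator fails to attain the oracle loss for some sequence $\Sigma$ with condition number at most three.

### 6.2. The population spectrum

Assume (C3). If $\Sigma$ is a multiple of the identity, the order-preserving oracle has zero loss. The entire loss of Stein's estimator is then at most $n^\varepsilon$ with probability tending to one, while that of $S/n$ is of order $p$. This is a counterpart, for the actual loss, of the equal-eigenvalue calculation in Ref. [18].

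Equicorrelation matrices, considered in Refs. [13, 18], have $N(\Sigma)\leqslant2$ however large their condition number. More generally, $N(\Sigma)$ stays bounded when a fixed number of spikes of any size is added to a well-conditioned spectrum. For $\mathrm{diag}(1,r,\dots,r^{p-1})$ with fixed $r<1$, however, $N(\Sigma)$ is of order $p$ and Proposition 3 is uninformative.

## 7. Summary and concluding remarks

Isotonization turns Stein's singular formula into a stable approximation of the optimal shrinkage function. When $p/n\to\gamma\in(0,1)$, conditions (C1) and (C2) describe exactly when this gives first-order optimality over well-conditioned covariance matrices. Under (C3), the regret against the order-preserving oracle is at most $n^\varepsilon N(\Sigma)$.

These statements hold in probability. The risk itself can be infinite, because discrete data may give a singular $S$. We do not claim finite-sample dominance over $S/n$, or that the factor $n^\varepsilon$ is sharp. Against the unrestricted oracle, a rate is proved only under the assumptions of Corollary 1.

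## References

[1] Ahlswede, R., Winter, A.: Strong converse for identification via quantum channels. IEEE Trans. Inform. Theory **48**, 569–579 (2002)

[2] Bai, Z., Silverstein, J.W.: *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer (2010)

[3] Bai, Z., Zhou, W.: Large sample covariance matrices without independence structures in columns. Statist. Sinica **18**, 425–442 (2008)

[4] Carbery, A., Wright, J.: Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. **8**, 233–248 (2001)

[5] Chafaï, D., Tikhomirov, K.: On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. Probab. Theory Related Fields **170**, 847–889 (2018); numbering as in arXiv:1509.02231

[6] Fan, Z., Ma, R., Paquette, E., Wang, Z.: Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960 (2026)

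[7] Haff, L.R.: The variational form of certain Bayes estimators. Ann. Statist. **19**, 1163–1190 (1991)

[8] Hall, B.C., Ho, C.-W.: The Brown measure of the sum of a self-adjoint element and an imaginary multiple of a semicircular element. Lett. Math. Phys. **112** (2022)

[9] Ledoit, O., Péché, S.: Eigenvectors of some large sample covariance matrix ensembles. Probab. Theory Related Fields **151**, 233–264 (2011)

[10] Ledoit, O., Wolf, M.: Optimal estimation of a large-dimensional covariance matrix under Stein's loss. Bernoulli **24**, 3791–3832 (2018)

[11] Ledoit, O., Wolf, M.: Quadratic shrinkage for large covariance matrices. Bernoulli **28**, 1519–1547 (2022)

[12] Letwin, B.: The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164 (2026)

[13] Lin, S., Perlman, M.: A Monte Carlo comparison of four estimators of a covariance matrix. In *Multivariate Analysis VI*, 411–429. North Holland (1985)

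[14] Lin, Z., Pan, G.: Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173 (2024)

[15] Ma, R., Misiakiewicz, T.: The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440 (2026)

[16] Naul, B., Rajaratnam, B., Vincenzi, D.: The role of the isotonizing algorithm in Stein's covariance matrix estimator. Comput. Statist. **31**, 1453–1476 (2016)

[17] Pleijel, Å.: On a theorem by P. Malliavin. Israel J. Math. **1**, 166–168 (1963)

[18] Rajaratnam, B., Vincenzi, D.: A theoretical study of Stein's covariance estimator. Biometrika **103**, 653–666 (2016)

[19] Robertson, T., Wright, F.T., Dykstra, R.L.: *Order Restricted Statistical Inference*. Wiley (1988)

[20] Silverstein, J.W., Choi, S.-I.: Analysis of the limiting spectral distribution of large dimensional random matrices. J. Multivariate Anal. **54**, 295–309 (1995)

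[21] von Soosten, P., Warzel, S.: Random characteristics for Wigner matrices. Electron. Commun. Probab. **24** (2019)

[22] Stein, C.: Estimation of a covariance matrix. Rietz Lecture, 39th Annual Meeting of the IMS, Atlanta (1975)

[23] Stein, C.: Lectures on the theory of estimation of many parameters. J. Soviet Math. **34**, 1373–1403 (1986)

[24] Yaskov, P.: Necessary and sufficient conditions for the Marchenko–Pastur theorem. Electron. Commun. Probab. **21** (2016)

# Supplemental Material

We write $\langle B\rangle=n^{-1}\operatorname{tr}B$. The notation $x\lesssim y$ means $x\leqslant Cy$ for a constant $C$ independent of $n$.

## A. Proofs of the Lemmas

*Proof of Lemma 1.* Call $\sum\alpha_j/\sum l_j$ the ratio of a group. By (1), an initial segment of a level set of $\widehat\theta$ has ratio at least the level, and a terminal segment has ratio at most the level.

In particular, $\widehat\theta_j<\widehat\theta_{j+1}$ implies $\alpha_j/l_j<\alpha_{j+1}/l_{j+1}$, and hence $l_j\neq l_{j+1}$. If $\{1,\dots,k\}$ is the first level set, then
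$$\sum_{j\leqslant k}\alpha_j=nk+\sum_{j\leqslant k<i}\frac{l_j+l_i}{l_j-l_i}>0,$$
so $\widehat\theta_1>0$.

Suppose that each current group of the algorithm lies in a level set, as is true initially. If two adjacent groups lie in different level sets, the second has a positive ratio that exceeds that of the first. They are therefore not merged, and the property persists. At termination the ratios are nondecreasing. Within a level set the first is at least the level and the last is at most the level, so all equal the level. □

*Proof of Lemma 2.* Let $k=\#\{j:\widehat\theta_j<s\}$ and $V_i=n^{-1}\sum_{j\leqslant i}(\alpha_j/n-s\lambda_j)$. By (1), $V_k=\min_{0\leqslant i\leqslant p}V_i$. By Lemma 1, $\lambda_{k+1}<\lambda_k$, with the conventions $\lambda_0=\infty$ and $\lambda_{p+1}=0$.

On $(\lambda_{k+1},\lambda_k)$, the function $a\mapsto(1-c)/a-2\int(x-a)^{-1}d\mu(x)$ is continuous. It tends to $+\infty$ at the left end and to $-\infty$ or $0$ at the right end. Choose $a$ where it equals $s$. This gives part 1.

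Let $h$ be nonincreasing on each side of $a$, nonnegative to the right and nonpositive to the left. Then $n^{-1}\sum_j(\alpha_j/n-s\lambda_j)h(\lambda_j)$ is a nonnegative combination of the differences $V_k-V_i$. Since also $h'\leqslant0$, (3) yields
$$J_{\mu,s}(h)\leqslant0.\tag{A.1}$$

Take $f(x)=a/(x-a)$ and $u=\int f\,d\mu$, so that $sa=1-c-2u$. As $f[x,y]=-a/((x-a)(y-a))$, formula (2) gives
$$J_{\mu,s}(f)=u-sa(c+u)-u(c+u)=\tfrac14(1+c-sa)^2-c.\tag{A.2}$$
By (A.1) this is nonpositive, which is part 2.

The function $h=\chi_a-\mathbf 1_{(a,\infty)}+\eta f$ also satisfies the hypotheses of (A.1), because $\eta|f'|\geqslant1/(a\eta)$ on the ramp. Hence
$$J_{\mu,s}(\chi_a)\leqslant V_k-\eta J_{\mu,s}(f)\leqslant V_k+c\eta .$$
For $\chi_b$, the first sum in (3) is a convex combination of the $V_i$ and the second is nonnegative. Thus $J_{\mu,s}(\chi_b)\geqslant V_k$, proving part 3.

Finally, $s=\widehat\theta_j$ gives $\lambda_j<a$ and the upper bound in (4). Any $s>\widehat\theta_j$ gives $\lambda_j>a$, and letting $s\downarrow\widehat\theta_j$ yields the lower bound. □

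*Proof of Lemma 3.* Taking imaginary parts in (5) gives
$$|w|^2\int|w-zt|^{-2}d\varrho(t)\leqslant1.\tag{A.3}$$
By the Cauchy–Schwarz inequality, $|1-w|=|wg|\leqslant\sqrt{\bar c}$. Part 1 follows, since the density of $\bar\mu$ is $|\operatorname{Im}w|/(\pi x)$ and $x\theta=2\operatorname{Re}w-1+\bar c$.

For part 2, introduce the bilinear form $(f|h)=f(0)h(0)-\int fh\,d\varrho$. We have $(1|1)=1-\bar c$. If $(f|1)=0$, then $|f(0)|^2\leqslant\bar c\int|f|^2d\varrho$. The form is thus negative semidefinite on this subspace, where consequently $|(f|f)|\leqslant-(f|\bar f)$.

Put $u=w/z$ and $r(t)=1/(u-t)$. Equation (5), its derivative, and (A.3) read
$$(r|1)=z,\qquad(r|r)=-1/u'(z),\qquad(r|\bar r)\geqslant0.$$
Taking $f=r-z/(1-\bar c)$, we obtain
$$\Big|\frac1{u'}+\frac{z^2}{1-\bar c}\Big|\leqslant\frac{|z|^2}{1-\bar c},\qquad\text{that is,}\qquad\operatorname{Re}(2z^2u'+1-\bar c)\leqslant0 .$$
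For $F(z)=2u-(1-\bar c)/z$, this says that $\zeta\mapsto F(-1/\zeta)$ has a derivative with nonpositive real part on the upper half-plane. Its real part is therefore nonincreasing along horizontal lines. Passing to the boundary proves part 2, because $\theta=\operatorname{Re}F$.

For part 3, $wm$ is analytic off the support of $\bar\mu$, bounded, and asymptotic to $-\bar c/z$ at infinity. Its boundary values satisfy $\operatorname{Im}(wm)=x\theta\operatorname{Im}m$. Cauchy's formula identifies it as the Stieltjes transform of $\bar\nu$.

Lastly, restrict the double integral in (2) to $|x-y|>\epsilon$, symmetrize, and let $\epsilon\to0$. The truncated Hilbert transforms of the density converge in $L^2$, so this term equals $\int f(x)(-\bar c-2x\operatorname{Re}m(x))\,d\bar\mu(x)$. This gives the formula for $J_{\bar\mu,s}$. □

## B. Stability of the isotonized estimator

*Proof of Proposition 1.* Put $c_\pm=(1\pm\sqrt{\gamma_0})^2$ and $\eta=\delta$. Fix $s>0$, take $a$ from Lemma 2, and choose $b$ with $\theta(b)=s$. By Lemmas 2 and 3, $sa$ and $sb$ lie in $[c_-,c_+]$. For $f=\chi_a-\chi_b$ we claim that
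$$|J_{\mu,s}(f)-J_{\bar\mu,s}(f)|\lesssim\delta\ln(1/\delta).\tag{B.1}$$

The function $(1-sx)f(x)$ has compact support and total variation $O(1)$, so the linear terms differ by $O(\delta)$. By symmetry, the double integrals for $\chi_a$ differ by the integral of
$$(x+y)\chi_a[x,y]=\chi_a(x)-\chi_a(y)+2y\chi_a[x,y]$$
against $d(\mu-\bar\mu)(x)\,d(\mu+\bar\mu)(y)$.

For fixed $y$, the function $x\mapsto\chi_a[x,y]$ is nonnegative, unimodal, and at most $1/\max(a\delta,|y-a|)$. Its superlevel sets are intervals, so the integral in $x$ is bounded in absolute value by
$$C\delta\Big(1+\frac y{\max(a\delta,|y-a|)}\Big).$$
By Lemma 3 and the hypothesis, $\mu+\bar\mu$ gives mass $O(t)$ to $\{|y-a|\leqslant ta\}$ for $\delta\leqslant t\leqslant1/2$. A dyadic summation bounds the integral in $y$ by $C\delta\ln(1/\delta)$. The same holds for $\chi_b$, proving (B.1).

Lemmas 2 and 3 now give $\int x(\theta-s)f\,d\bar\mu\lesssim\delta\ln(1/\delta)$. Replacing the ramps by indicators costs $O(\delta)$. Since $\theta$ is nonincreasing and $\theta(b)=s$, the resulting integral is $\int_Ix|\theta-s|\,d\bar\mu$, where $I$ is the interval between $a$ and $b$. On $I$ this integrand has supremum and total variation $O(1)$. Therefore
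$$\int_Ix|\theta(x)-s|\,d\mu(x)\lesssim\delta\ln(1/\delta).\tag{B.2}$$

Let $I_j$ be the open interval between $\widehat\theta_j$ and $\theta(\lambda_j)$. Direct integration gives
$$\ell\big(\widehat\varphi_j\theta(\lambda_j)\big)=\int_{I_j}\frac{\lambda_j|\theta(\lambda_j)-s|}{s\lambda_j}\,\frac{ds}s .$$
If $s\in I_j$, then $\lambda_j\in I$ and $s\lambda_j\in[c_-,c_+]$. Sum over $\lambda_j\in[x_0,2x_0)$ and apply (B.2). Only $s\in[c_-/(2x_0),c_+/x_0]$ contribute, and this range has bounded measure under $ds/s$. □

## C. The necessary and sufficient conditions

We first record an interpolation used here and in Sect. D. It is a discrete version of the method of characteristics [21], with rank-one updates as in Ref. [5].

Let $\xi_k=Z_k/\sqrt n$, $W_k=\sum_{i\leqslant k}\xi_i\xi_i^t$ and $\tau_k=1-k/n$. For $\operatorname{Im}z>0$, define
$$G_k=(W_k+\tau_kw-zK)^{-1},\qquad R=(W_{k-1}+\tau_kw-zK)^{-1},\qquad e_k=\langle G_k\rangle-g .$$
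For deterministic $B$, put $T=RBR$ and $\xi=\xi_k$. The matrices $R$ and $G_{k-1}$ commute, and $R-G_{k-1}=(w/n)RG_{k-1}$. With the Sherman–Morrison formula this yields
$$\operatorname{tr}B(G_k-G_{k-1})=w\langle T\rangle-U-\frac{w^2}{n}\langle TG_{k-1}\rangle,\qquad U=\frac{\xi^tT\xi}{1+\xi^tR\xi}.\tag{C.1}$$

Let $\nu=n^{-1}\sum_j\lambda_jq_j\delta_{\lambda_j}$. Then
$$\int\frac{d\mu}{x-z}=\langle KG_n\rangle,\qquad\int\frac{d\nu}{x-z}=\langle K+zK^2G_n\rangle.\tag{C.2}$$
The corresponding identities for $\bar\mu$ and $\bar\nu$ follow from (5):
$$m=\int\frac{t\,d\varrho}{w-zt},\qquad wm=\int\Big(t+\frac{zt^2}{w-zt}\Big)d\varrho.\tag{C.3}$$

*Proof of Proposition 2, (1) ⇒ (2).* By scale invariance we may assume $\|K\|=1$. By passing to subsequences we may assume $\varrho_n\to\varrho$ weakly. Let $w,m,\theta,\bar\mu,\bar\nu$ correspond to this limit. Condition (C1) extends to complex matrices by taking real, imaginary and symmetric parts.

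**Step 1: convergence of $\mu$ and $\nu$.** Fix $z$ and let $\|B\|\leqslant1$. All resolvents in (C.1) have bounded norm. Also $|U|\lesssim1$, because $\operatorname{Im}\xi^tR\xi\gtrsim|R\xi|^2$. By (5),
$$U=w\,\xi^tT\xi-wU(\xi^tR\xi-g).$$
Since $\xi$ is independent of $R$, condition (C1) gives, uniformly in $k$,
$$\mathbb E|\operatorname{tr}B(G_k-G_{k-1})|\lesssim\mathbb E|e_{k-1}|+o(1).$$
Take $B=I$. As $e_0\to0$, Gronwall's inequality gives $\max_k\mathbb E|e_k|\to0$. Hence $\langle B(G_n-G_0)\rangle\to0$ in $L^1$ for general $B$.

By (C.2) and (C.3), $\mu\to\bar\mu$ weakly in probability and $\mathbb E\nu\to\bar\nu$ weakly. No mass escapes, since $\mu$ and $\mathbb E\nu$ have mass $c\to\gamma$. The measure $n^{-1}\sum_jq_j\delta_{\lambda_j}$ is dominated by $\mu$ and equals $x^{-1}\nu$ on $(0,\infty)$. Its expectation therefore converges to $\theta\bar\mu$.

**Step 2: the individual $q_j$.** Let $y_k=\Sigma^{1/2}\xi_k$, $A=S/n$, $Q=(A-z)^{-1}$ and $Q_k=(A-y_ky_k^t-z)^{-1}$. With $y=y_k$, the resolvent identity gives
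$$y^tQK\bar QKy=(1-y^tQy)\,y^tQ_kK\bar Q_kKy-(y^tQK\bar Qy)\,y^t\bar Q_kKy .$$
Since $yy^t\leqslant A$, both $|y^tQy|$ and $|Qy|$ are bounded. By (C1), $y^tBKy-\langle B\rangle\to0$ in $L^1$ for bounded $B$ independent of $y$. Replacing $Q_k$ by $Q$ in a normalized trace costs $O(1/n)$. Averaging over $k$ and using Step 1, we find
$$\mathbb E\langle AQK\bar QK\rangle=w\,\mathbb E\langle QK\bar Q\rangle-\bar m\,\mathbb E\langle AQK\bar Q\rangle+o(1).$$

The measures $\mathbb E\,n^{-1}\sum_{i,j}(H^tKH)_{ij}^2\delta_{(\lambda_i,\lambda_j)}$ have marginals dominated by $\mathbb E\mu$. Along a further subsequence they converge weakly to a compactly supported measure $\Gamma$. Thus, for every $z$ in the upper half-plane,
$$\iint\frac{x\,d\Gamma(x,x')}{(x-z)(x'-\bar z)}=\int\frac{w(z)-x\overline{m(z)}}{|x-z|^2}\,\theta(x)\,d\bar\mu(x).$$
Write $z=E+i\eta$, multiply by $\eta/\pi$, integrate over $E\in\mathbb R$, and take real parts. Residues on the left and the Poisson formula on the right give
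$$\iint\frac{4\eta^2x\,d\Gamma}{(x-x')^2+4\eta^2}=\int\operatorname{Re}\big[w(x+2i\eta)-xm(x+2i\eta)\big]\theta\,d\bar\mu .$$
Letting $\eta\to0$ yields $\int_{\{x=x'\}}x\,d\Gamma=\int x\theta^2d\bar\mu$.

Choose a continuous $\psi:(0,\infty)\to[0,1]$ with compact support that equals one on the support of $\bar\mu$. The diagonal is closed, so the portmanteau theorem gives
$$\limsup\ \mathbb E\,\frac1n\sum_j\psi(\lambda_j)\lambda_jq_j^2\leqslant\int x\theta^2d\bar\mu .$$
By Step 1, both $\mathbb E\int\psi\theta\,d\nu$ and $\mathbb E\int\psi x\theta^2d\mu$ converge to the right-hand side. Expanding the square, we get
$$\mathbb E\,\frac1n\sum_j\psi(\lambda_j)\lambda_j\big(q_j-\theta(\lambda_j)\big)^2\to0 .$$
Moreover, $\mathbb E\int(1-\psi)\,d(\mu+\nu)\to0$, and by (C2) $S$ is nonsingular with probability tending to one. Hence $n^{-1}\sum_j\lambda_j|q_j-\theta(\lambda_j)|\to0$ in probability.

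**Step 3: the loss.** Since $\bar\mu$ has no atoms, $\sup_I|\mu(I)-\bar\mu(I)|\to0$ in probability. Apply Proposition 1 on finitely many intervals covering the support of $\psi$. For the remaining $o_{\mathbb P}(n)$ indices use (4) and Lemma 3. Together with Step 2, this gives
$$\frac1n\sum_j|\lambda_jq_j-\lambda_j\widehat\theta_j|\to0\quad\text{in probability.}\tag{C.4}$$
Decrease $\varepsilon_0$ in (C2) so that $\lambda_j\widehat\theta_j\geqslant\varepsilon_0$, which (4) permits. Then
$$\ell(q_j/\widehat\theta_j)\leqslant2\varepsilon_0^{-1}|\lambda_jq_j-\lambda_j\widehat\theta_j|+\ln_+\big(\varepsilon_0/(\lambda_jq_j)\big).$$
The function $\ln_+(\varepsilon_0/x)$ is convex, and the eigenvalues of $W$ majorize the $\lambda_jq_j$. Thus (C2) and (C.4) imply $\mathcal R/p\to0$ in probability. □

The implication (2) ⇒ (3) is immediate.

*Proof of Proposition 2, (3) ⇒ (1).* For $\Sigma=I$, (4) gives
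$$\ell(\widehat\varphi_j)\geqslant\ln_+\frac{(1-\sqrt c)^2}{e\lambda_j(W)},$$
which proves (C2). For any sequence $\Sigma$ with spectrum in $[1,3]$, (C.4) follows from (4), Jensen's inequality, and $\ell(x)\geqslant\ell(1+|x-1|)$.

**Step 1: truncation.** Take $\Sigma=I$. We have $\lambda_j\widehat\theta_j\leqslant4$ and, by (1), $\sum_j\lambda_j\widehat\theta_j=p$. So (C.4) gives
$$\langle W\rangle-c\to0,\qquad\frac1n\sum_j(\lambda_j(W)-4)_+\to0$$
in probability. The $|\xi_k|^2$ are the diagonal entries of the Gram matrix. By majorization and $x\mathbf 1_{\{x>5\}}\leqslant5(x-4)_+$, we get $n^{-1}\sum_k|\xi_k|^2\mathbf 1_{\{|\xi_k|^2>5\}}\to0$ in probability.

Put $\tilde\xi_k=\xi_k\mathbf 1_{\{|\xi_k|^2\leqslant5\}}$, and mark with a tilde the objects built from these vectors. Only $o_{\mathbb P}(n)$ vectors are changed, and bounded convergence gives $\mathbb E|\tilde\xi|^2=c+o(1)$. Hence $D=n\mathbb E\tilde\xi\tilde\xi^t$ satisfies $0\leqslant D\leqslant I$ and $\langle I-D\rangle\to0$.

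Iterating the Golden–Thompson inequality as in Ref. [1] gives $\mathbb E\operatorname{tr}e^{\tilde W}\leqslant p(1+e^5/n)^n$. In particular, $\mathbb E\langle\tilde W^4\rangle\lesssim1$.

**Step 2: two moment inequalities.** Return to a general $\Sigma$ with spectrum in $[1,3]$. For bounded nondecreasing $f$, (1) gives $\sum_jr_jf(\lambda_j)\geqslant0$. By (3) and (C.4),
$$\int f\,d\nu\leqslant J_{\mu,0}(f)+o_{\mathbb P}(1).$$
Take $f(x)=\min(x,\Lambda)$. Since $f(x)/x$ is nonincreasing, $(x+y)f[x,y]\leqslant f(x)+f(y)$. It follows that $(x+y)f^2[x,y]\leqslant(f(x)+f(y))^2$. Thus, for $r=1,2$,
$$\int f^rd\nu\leqslant(1+c)\int f^rd\mu+(r-1)\Big(\int f\,d\mu\Big)^2+o_{\mathbb P}(1).$$

On the left, replace $f^r$ by a smaller nonnegative continuous function with compact support that equals $x^r$ on $[0,\Lambda]$. We may then replace $\mu,\nu$ by $\tilde\mu,\tilde\nu$. Indeed, $A-\tilde A$ has rank $o_{\mathbb P}(n)$, so $\langle B(h(A)-h(\tilde A))\rangle\to0$ for bounded $B$ when $h$ is a resolvent. Uniform approximation extends this to every continuous $h$ with a finite limit at infinity.

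The left side is bounded, so we may take expectations. Let $n\to\infty$ and then $\Lambda\to\infty$, using the fourth-moment bound of Step 1. We obtain
$$\mathbb E\langle K\tilde A^{r+1}\rangle\leqslant(1+c)\mathbb E\langle\tilde A^r\rangle+(r-1)\mathbb E\big(\langle\tilde A\rangle^2\big)+o(1).\tag{C.5}$$

**Step 3: evaluation.** For $r=1$ and $\Sigma=I$, (C.5) reads $\mathbb E|\tilde\xi|^4+c\leqslant(1+c)c+o(1)$. Therefore $|\tilde\xi|^2-c\to0$ in $L^2$.

For $r=2$, put $Y=\tilde\xi^t\Sigma\tilde\xi$ and expand
$$\langle K\tilde A^3\rangle=\frac1n\sum_{i,j,k}(\tilde\xi_i^t\Sigma\tilde\xi_j)(\tilde\xi_j^t\Sigma\tilde\xi_k)(\tilde\xi_k^t\tilde\xi_i).$$
In the expectation, $D$ may be replaced by $I$ and $|\tilde\xi|^2$ by $c$, at a cost $o(1)$. The contributions are:

- $\langle\Sigma^2\rangle$ from distinct indices;
- $\mathbb EY^2$ from each of $i=j\neq k$ and $j=k\neq i$;
- $c\langle\Sigma^2\rangle$ from $i=k\neq j$;
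- $c\,\mathbb EY^2$ from $i=j=k$.

The right side of (C.5) is $(1+c)(\langle\Sigma^2\rangle+\mathbb EY^2)+(\mathbb EY)^2+o(1)$. Subtracting leaves $\operatorname{Var}Y\leqslant o(1)$. The truncation error tends to zero in $L^1$, so $\mathbb E|\xi^t\Sigma\xi-\langle\Sigma\rangle|\to0$. Applying this to $\Sigma=I$ and to $\Sigma=B+2I$, for an arbitrary sequence with $\|B\|\leqslant1$, proves (C1). □

## D. The rate of convergence

Optimal local laws under concentration of quadratic forms are known on regular spectral domains [6, 15]. We need an estimate for arbitrary $\Sigma$, which we derive from (C.1). In this section $\varrho=\varrho_n$, so $e_0=0$. All estimates are uniform in $\Sigma$.

*Proof of Proposition 3.* **Step 1: the extreme eigenvalues.** For an orthogonal projection $P$ of rank $d$, (C3) gives
$$\mathbb P(|PZ|^2-d\geqslant t)\lesssim d^2/t^4\leqslant d^{1/2}/t^2\qquad(t\geqslant d^{3/4}).$$
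This is the strong tail projection property of Ref. [5]. Theorems 1.5 and 1.7 there give
$$\liminf\mathbb E\lambda_{\min}(W)\geqslant(1-\sqrt\gamma)^2,\qquad\limsup\mathbb E\lambda_{\max}(W)\leqslant(1+\sqrt\gamma)^2 .$$
As (C3) implies (C1), the Marchenko–Pastur theorem gives the opposite bounds in probability. Since $\lambda_{\min}(W)\leqslant\operatorname{tr}W/p$ is uniformly integrable, both extreme eigenvalues converge in probability.

The same applies to the first $\lfloor(1+\gamma)n/2\rfloor$ observations. Hence there are constants $c_1,C_1>0$ such that the event
$$\mathcal A=\{c_1\leqslant W\leqslant C_1,\quad W_{k-1}+\tau_k\geqslant c_1\ \text{ for }1\leqslant k\leqslant n\}$$
has probability tending to one. It does not involve $\Sigma$.

**Step 2: a resolvent estimate.** Let $z=ae^{i\eta}$ with $a>0$ and $0<\eta<\pi$. Put $\omega=e^{i\eta/2}$, $\sigma=\sin(\eta/2)$ and $\mu_0=(1-c)\delta_0+\bar\mu$. From $w=\int z(z-x)^{-1}d\mu_0$ we get
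$$-\operatorname{Im}(\bar\omega w)=\sigma\int\frac{a(a+x)}{|z-x|^2}\,d\mu_0(x)\geqslant\tfrac12|\operatorname{Im}w| .$$
It follows from (5) that $\rho:=\operatorname{Im}(\omega g)>0$ and $-\operatorname{Im}(\bar\omega w)=|w|^2(\rho+\sigma)$. Define $v=|w|^2(\rho+\sigma/2)$. Since $|w|\asymp1$ by Lemma 3,
$$\eta\lesssim v\lesssim1,\qquad|\operatorname{Im}w|\lesssim v .$$
For a suitable constant $c_2>0$, the inequality $W_{k-1}+\tau_k\geqslant c_1$ implies
$$-\operatorname{Im}(\bar\omega R^{-1})=\sigma\big(W_{k-1}+aK+\tfrac12\tau_k|w|^2\big)+\tau_kv\geqslant\eta_k:=c_2\sigma+\tau_kv.\tag{D.1}$$

Fix a small $\varepsilon>0$ and suppose that $n\eta v\geqslant n^{10\varepsilon}$. Then $\eta\lesssim\eta_k\lesssim v$ and $\eta_{k-1}-\eta_k=v/n=o(\eta_k)$. Comparison with an integral gives, for fixed $\beta>0$,
$$\sum_{j\leqslant k}\frac vn\,\eta_j^{-1-\beta}\leqslant(1+o(1))\frac{\eta_k^{-\beta}}\beta.\tag{D.2}$$
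Set $b_k=n^{3\varepsilon-1}\eta_k^{-1-\varepsilon}$. This sequence increases, and $b_k\lesssim n^{4\varepsilon}/(n\eta)=o(v)$.

Call step $k$ regular if $W_{k-1}\leqslant C_1$, $W_{k-1}+\tau_k\geqslant c_1$ and $|e_{k-1}|\leqslant b_{k-1}$. This event depends only on the first $k-1$ observations. At a regular step, (D.1) gives
$$\|R\|\leqslant1/\eta_k,\qquad\eta_k\|R\|_F^2\leqslant\operatorname{Im}(\omega\operatorname{tr}R).$$
Since $G_{k-1}=R(1+wR/n)^{-1}$, we also have $\|G_{k-1}\|\lesssim1/\eta_k$ and $|\operatorname{tr}(R-G_{k-1})|\lesssim\|R\|_F^2/n$. Combining these bounds,
$$\frac{|w|^2}n\|R\|_F^2\leqslant(1+o(1))\frac v{\eta_k},\qquad|\langle R\rangle-g|\leqslant(1+o(1))b_k.\tag{D.3}$$

Take $B\in\{I,zK,z^2K^2\}$. The matrix $zKR=(W_{k-1}+\tau_kw)R-I$ has operator norm $O(1/\eta_k)$ and squared Frobenius norm $O(nv/\eta_k)$, as does $R$. With $\Psi_k=(v/(n\eta_k))^{1/2}\lesssim n^{-5\varepsilon}$, the trace and Frobenius norms of $T$ therefore satisfy
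$$\|T\|_1/n\lesssim v/\eta_k,\qquad\|T\|_F/n\lesssim\Psi_k/\eta_k .$$
Let
$$\zeta=\xi^tR\xi-\langle R\rangle,\qquad\zeta_T=\xi^tT\xi-\langle T\rangle,\qquad w_k=(1+\langle R\rangle)^{-1}=w+O(b_k).$$
By (C3), the conditional $L^r$ norms of $\zeta$ and $\zeta_T$ are $O(\Psi_k)$ and $O(\Psi_k/\eta_k)$ for every $r$.

Call an event negligible if its probability is $O(n^{-d})$ for every $d$. Outside a negligible event, expansion of $U$ in (C.1) gives, at every regular step,
$$\operatorname{tr}B(G_k-G_{k-1})=ww_k\langle T\rangle(\langle R\rangle-g)+\big[w_k^2\langle T\rangle\zeta-w_k\zeta_T\big]+O\Big(\frac{n^\varepsilon v}{n\eta_k^2}\Big).$$
The bracket, multiplied by the indicator of regularity, is a martingale difference with $L^r$ norm $O(\Psi_k/\eta_k)$. By Burkholder's inequality and (D.2), its sum up to $k$ has $L^r$ norm $O(1/\eta_k)$. The remainders sum to $O(n^\varepsilon/\eta_k)$. Thus, outside a negligible event, whenever steps $1,\dots,k$ are regular,
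$$|\operatorname{tr}B(G_k-G_0)|\leqslant\frac{n^{2\varepsilon}}{\eta_k}+(1+o(1))\sum_{j\leqslant k}|w|^2|\langle T_j\rangle|\,b_j,\tag{D.4}$$
where $T_j$ is the matrix $T$ at step $j$.

For $B=I$, (D.3) and (D.2) with $\beta=1+\varepsilon$ bound the right side by $(1+o(1))nb_k/(1+\varepsilon)$. Hence $|e_k|\leqslant b_k$ for large $n$. By induction, all steps are regular on $\mathcal A$. For the other two choices of $B$, (D.4) then gives the bound $O(nb_n)$.

Write $\mathcal C_\kappa(z)=\int z(z-x)^{-1}d\kappa(x)$ for a finite measure $\kappa$. By (C.2) and (C.3), on $\mathcal A$ and outside a negligible event,
$$|\mathcal C_\mu(z)-\mathcal C_{\bar\mu}(z)|+|\mathcal C_\nu(z)-\mathcal C_{\bar\nu}(z)|\lesssim\frac{n^{4\varepsilon}}{n\eta}.\tag{D.5}$$

**Step 3: masses of intervals.** Fix $a$ and let $\eta_*=\sup\{\eta:n\eta v\leqslant n^{10\varepsilon}\}$. Then $1/n\leqslant\eta_*=o(1)$, and $n\eta_*v=n^{10\varepsilon}$ at $z_*=ae^{i\eta_*}$. On $\mathcal A$ the transforms in (D.5) have Lipschitz constant $O(n^2)$ in $\eta\in[\eta_*,\pi)$. A grid argument therefore makes (D.5) simultaneous on this arc.

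We use a circular form of Pleijel's formula [17]:
$$\kappa((0,a))+\tfrac12\kappa(\{a\})=\frac1\pi\int_{\eta_*}^\pi\operatorname{Re}\mathcal C_\kappa(ae^{i\eta})\,d\eta+\frac{\eta_*}\pi\operatorname{Re}\mathcal C_\kappa(z_*)+O\big(\eta_*|\operatorname{Im}\mathcal C_\kappa(z_*)|\big).$$
To check it for a unit mass at $x$, put $u=\ln(a/x)$. Then
$$\frac z{z-x}=\frac12+\frac{\sinh u-i\sin\eta}{2(\cosh u-\cos\eta)},\qquad\int_0^\pi\frac{\sinh u\,d\eta}{\cosh u-\cos\eta}=\pi\operatorname{sign}u .$$
Freezing the real part at $\eta_*$ on $(0,\eta_*)$ changes its integral by at most $\pi(1-\cos\eta_*)/(2(\cosh u-\cos\eta_*))$. This is within the stated error. The imaginary parts have one sign, so the formula follows by integration in $x$.

Now $|\operatorname{Im}\mathcal C_{\bar\mu}|=|\operatorname{Im}w|\lesssim v$ and $\bar\nu\leqslant4\bar\mu$. By (D.5), the left side of the formula for $\mu$ or $\nu$ differs from its value for $\bar\mu$ or $\bar\nu$ by $O(n^{10\varepsilon-1})$. Apply this at $n$ equally spaced quantiles of $\bar\mu$, and at one point above both $C_1\|\Sigma\|$ and the support of $\bar\mu$. Monotonicity gives, with probability tending to one,
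$$\sup_I\big(|\mu(I)-\bar\mu(I)|+|\nu(I)-\bar\nu(I)|\big)\leqslant\delta:=Cn^{10\varepsilon-1}.\tag{D.6}$$

**Step 4: the loss.** Work on the intersection of $\mathcal A$ and (D.6). Let $\varphi$ be an order-preserving competitor. Since $1/q_j\leqslant\lambda_j/c_1$, replacing $\varphi_j$ by $\min(\varphi_j,\lambda_j/c_1)$ preserves the order and does not increase the loss. We may thus assume $\varphi_j\lesssim\lambda_j$, as (4) ensures for $\widehat\varphi_j$. With $\theta_j=\theta(\lambda_j)$,
$$L_1(\widehat\varphi)-L_1(\varphi)=\sum_j\lambda_j(q_j-\theta_j)\frac{\widehat\varphi_j-\varphi_j}{\lambda_j}+\sum_j\ell(\widehat\varphi_j\theta_j)-\sum_j\ell(\varphi_j\theta_j).$$
The last sum is nonnegative and can be dropped.

Consider the indices with $\lambda_j$ in one dyadic interval. There $x\theta(x)$ has supremum and total variation $O(1)$. By (D.6), the partial sums of $\lambda_j(q_j-\theta_j)$ are $O(n\delta)$. This remains true when a partial sum splits a tie, because the atoms of $\mu$ and $\nu$ are at most $\delta$.

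The sequences $\widehat\varphi_j/\lambda_j$ and $\varphi_j/\lambda_j$ also have supremum and total variation $O(1)$ there, being products of monotone sequences. Summation by parts bounds the contribution to the first sum by $Cn\delta$. Proposition 1 bounds the contribution to the second by $Cn\delta\ln(1/\delta)$.

On $\mathcal A$ we have $c_1\Sigma\leqslant S/n\leqslant C_1\Sigma$, so the sample eigenvalues occupy $O(N(\Sigma))$ dyadic intervals. Therefore $\mathcal R^{\rm ord}\lesssim N(\Sigma)\,n^{10\varepsilon}\ln n$. Since $\varepsilon$ is arbitrary, the result follows. □

*Proof of Corollary 1.* Condition (C3) holds, and $N(\Sigma)$, $\|\Sigma\|$ and $\|K\|$ are bounded. Define $x_j$ by $\bar\mu([x_j,\infty))=(j-\frac12)/n$. The support of $\bar\mu$ has a bounded number of components. Let $d_j$ be the rank of $x_j$ counted from the nearer end, in rank, of its component.

Corollary 2.3 of Ref. [14], applied to the matrix $K$, states in our notation that
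$$\Big|q_j-\frac{\operatorname{Im}\int t^2(w(x_j)-x_jt)^{-1}d\varrho_n(t)}{\operatorname{Im}m(x_j)}\Big|\leqslant n^\varepsilon(nd_j^2)^{-1/6}\quad\text{for all }j,$$
outside a negligible event. By (C.3) and Lemma 3, the fraction equals $\theta(x_j)$.

The values $\varphi_j=1/\theta(x_j)$ are ordered by Lemma 3. Both $q_j$ and $\theta(x_j)$ are of order one. Hence
$$\mathcal R-\mathcal R^{\rm ord}\leqslant\sum_j\ell\big(q_j/\theta(x_j)\big)\lesssim n^{2\varepsilon}\sum_j(nd_j^2)^{-1/3}\lesssim n^{2\varepsilon}.$$
Proposition 3 completes the proof. □
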